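# Uniqueness and non-uniqueness of optimal controls for SEIRS models with vaccination and treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mateus, Rebelo, Rosa, Silva and Torres state that their SEIRS optimal control problem has a unique solution on every time horizon. We show that this statement is false, so it cannot be proved at full strength. For mass-action incidence and suitable positive constant coefficients, initial data and weights, there are two optimal controls on a long horizon. We also give short proofs of two corrected statements, for non-negative time-dependent coefficients, a general non-negative $C^2$ incidence and positive control weights. On any horizon, the optimal control is unique for almost every positive initial state. For any given non-negative initial state, it is unique if the horizon or the weight of infection is small enough.

## 1. Introduction

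Optimal vaccination and treatment policies are usually computed from Pontryagin's necessary conditions. To speak of *the* optimal policy one needs a uniqueness theorem, and this is delicate because the incidence is nonlinear.

Fister, Lenhart and McNally [6] proved uniqueness on short horizons for an HIV model, and Gaff and Schaefer [8] did so for several autonomous epidemic models. In [9], Mateus, Rebelo, Rosa, Silva and Torres considered a non-autonomous SEIRS model with general incidence. Their main result, [9, Theorem 5.1], asserts uniqueness on an arbitrary horizon. Its proof iterates a long short-time estimate over consecutive intervals.

There were reasons for doubt. Working with a controlled transmission rate, Freddi [7, Remark 5.3] observed that such an iteration is not legitimate, and he left uniqueness on long horizons open for his problem. For lockdown models, Caulkins et al. [4] and Cianfanelli et al. [5] found numerically that the optimal policy can jump between very different strategies as parameters vary. I have not found a counterexample to the theorem of [9] in the literature.

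The main purpose of this paper is to give one (Theorem 6.1). It satisfies all the hypotheses of [9] and does not rely on a vanishing weight or an unusual incidence. The mechanism is that an outbreak arrives shortly before the final time. A small effort hardly reduces its size, whereas a larger effort postpones it beyond the horizon. For a suitable weight of infection, a weaker and a stronger policy are both optimal. The last step, which balances two constrained minima by varying a parameter, is a known device, used by Pighin [10] for elliptic control problems.

Since the original statement cannot be proved, we prove two weaker ones in its place (Theorems 5.1 and 5.2). The methods there are classical. The first uses the link between uniqueness and differentiability of the value function [2, 3]; see [1] for finer generic results. The second is a contraction argument, and it replaces the long computation in [9]. No result of [9] is used.

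Section 2 states the problem. Sections 3 and 4 treat existence and the necessary conditions. Section 5 contains the uniqueness theorems and Section 6 the counterexample.

## 2. The SEIRS model and the optimal control problem

Write $x=(S,E,I,R)$, $N=S+E+I+R$ and $u=(\mathbb T,\mathbb V)$, where $\mathbb T$ is the treatment rate and $\mathbb V$ the vaccination rate. Let $\mathcal U$ be the set of measurable functions from $[0,t_f]$ to $U=[0,\tau_{\max}]\times[0,\nu_{\max}]$, identified when they agree almost everywhere. The problem of [9] is

$$
\begin{gathered}
\mathcal J=\kappa_1F(u)+Q(u)\longrightarrow\min_{u\in\mathcal U},\\
F(u)=\int_0^{t_f}I\,dt,\qquad Q(u)=\int_0^{t_f}\left(\kappa_2\mathbb T^2+\kappa_3\mathbb V^2\right)dt,\\
\begin{cases}
S'=\Lambda-\beta\varphi(S,N,I)-\mu S+\eta R-\mathbb VS,\\
E'=\beta\varphi(S,N,I)-(\mu+\varepsilon)E,\\
I'=\varepsilon E-(\mu+\gamma)I-\mathbb TI,\\
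R'=\gamma I-(\mu+\eta)R+\mathbb TI+\mathbb VS,
\end{cases}\qquad x(0)=x_0 .
\end{gathered}
\tag{P}
$$

We abbreviate the system as $x'=f(t,x,u)$ and assume throughout:

- **C1)** $\Lambda,\beta,\mu,\eta,\varepsilon,\gamma$ are continuous and non-negative on $[0,t_f]$;
- **C2)** $\varphi\in C^2(\mathbb R^3)$, and $\varphi\ge0$ on $[0,\infty)^3$;
- **C3)** $\varphi(0,N,I)=\varphi(S,N,0)=0$ for $S,N,I\ge0$;
- **C4)** $\kappa_1\ge0$, $\kappa_2,\kappa_3>0$ and $x_0\in[0,\infty)^4$.

The sign conditions are implicit in [9], where the compartments are non-negative and the formulas for the controls divide by $\kappa_2$ and $\kappa_3$. That paper also requires periodic $C^1$ coefficients and a continuous, bounded quotient $\varphi/I$ on a compact domain. We do not need these conditions, but they hold for constant coefficients and $\varphi=SI$.

**Remark 1.** On the non-negative orthant, $f_i\ge0$ wherever $x_i=0$, so the orthant is forward invariant. Moreover, $N'=\Lambda-\mu N$. Hence, for any $K\ge N(0)+\int_0^{t_f}\Lambda\,dt$, every control has a unique trajectory on $[0,t_f]$, and this trajectory stays in the compact convex set
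$$\Gamma=\{x\in[0,\infty)^4:N\le K\}.$$
By C1) and C2), there is $M\ge1$ such that, on $[0,t_f]\times\Gamma\times U$, we have $|x|\le M$ and $\|f_x\|\le M$, and both $f$ and $f_x$ are $M$-Lipschitz in $(x,u)$ for the norm $|x|+|u|$. Here $|\cdot|$ is the Euclidean norm. The constant $M$ does not depend on the weights, and it remains valid if the horizon is shortened.

## 3. Existence of optimal solutions

We shall need minimizers on certain subsets of $\mathcal U$. We give $\mathcal U$ the weak topology of $L^2$. Since $\mathcal U$ is bounded, closed and convex, it is then compact and metrizable.

**Theorem 3.1** (Existence of solutions). *The functional $F$ is continuous on $\mathcal U$ and $Q$ is lower semicontinuous. In particular, $F$ and $\mathcal J$ attain their minima on every non-empty closed subset of $\mathcal U$.*

*Proof.* Let $u_j\rightharpoonup u$. The corresponding trajectories are uniformly bounded and uniformly Lipschitz, so every subsequence has a uniformly convergent subsequence. Since $f$ is affine in the control, we can pass to the limit in the integral form of the system. Every limit is therefore the trajectory of $u$, and $F(u_j)\to F(u)$. The functional $Q$ is convex and strongly continuous, hence weakly lower semicontinuous. ∎

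## 4. Characterization of the optimal controls

For a control $u$ with trajectory $x$, define the costate $p$ by
$$
-p'=f_x(t,x,u)^{\top}p+\kappa_1(0,0,1,0)^\top,\qquad p(t_f)=0. \tag{1}
$$
By Gronwall's inequality,
$$
|p(t)|\le\kappa_1t_fe^{Mt_f}. \tag{2}
$$
We write $\mathcal J(x_0,u)$ when the initial state varies, and $[s]_0^b=\min\{\max\{s,0\},b\}$.

**Theorem 4.1** (Necessary optimality conditions). *For every $u\in\mathcal U$ we have $\nabla_{x_0}\mathcal J(x_0,u)=p(0)$. If $u$ is optimal, then, almost everywhere,*
$$
\mathbb T=\left[\frac{I(p_3-p_4)}{2\kappa_2}\right]_0^{\tau_{\max}},\qquad
\mathbb V=\left[\frac{S(p_1-p_4)}{2\kappa_3}\right]_0^{\nu_{\max}}. \tag{3}
$$

*Proof.* The derivative $y$ of the trajectory with respect to $(x_0,u)$, in a direction $(\xi,w)\in\mathbb R^4\times L^\infty$, solves $y'=f_xy+f_uw$ with $y(0)=\xi$. By (1), $(p\cdot y)'=-\kappa_1y_3+p\cdot f_uw$. Integrating, we find that the derivative of $\mathcal J$ in this direction is
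$$
p(0)\cdot\xi+\int_0^{t_f}\Big[\big(2\kappa_2\mathbb T-I(p_3-p_4)\big)w_1+\big(2\kappa_3\mathbb V-S(p_1-p_4)\big)w_2\Big]dt .
$$
Taking $w=0$ gives the first claim. If $u$ is optimal, the integral is non-negative for $w=\tilde u-u$ and every $\tilde u\in\mathcal U$. This is the variational inequality for the projections in (3). ∎

## 5. Uniqueness of the optimal control

We begin with an arbitrary horizon.

**Theorem 5.1** (Uniqueness for almost every initial state). *Fix all the data of* (P) *except $x_0$, subject to* C1)–C4). *For Lebesgue-almost every $x_0\in(0,\infty)^4$, problem* (P) *has exactly one solution.*

*Proof.* Let $v(x_0)=\min_u\mathcal J(x_0,u)$. By Theorem 4.1 and (2), the functions $\mathcal J(\cdot,u)$ are locally Lipschitz, uniformly in $u$. Thus $v$ is locally Lipschitz and, by Rademacher's theorem, differentiable almost everywhere.

Let $x_0$ be a point of differentiability and let $u$ be optimal for $x_0$. The function $\mathcal J(\cdot,u)-v$ is non-negative and vanishes at $x_0$, so $p(0)=\nabla v(x_0)$. Substituting (3) into the state equations and (1) gives a differential system for $(x,p)$ whose right-hand side is locally Lipschitz in $(x,p)$. Its initial value $(x_0,\nabla v(x_0))$ does not depend on $u$. Hence $(x,p)$ is uniquely determined, and so is $u$, by (3). ∎

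Under a smallness condition, no initial state has to be excluded.

**Theorem 5.2** (Uniqueness for a short horizon or a small weight of infection). *Assume* C1)–C4) *and let $M$ be as in Remark 1. Problem* (P) *has exactly one solution if*
$$
2M^2\kappa_1t_f^2\,e^{3Mt_f}<\min\{\kappa_2,\kappa_3\}. \tag{4}
$$

*Proof.* Let $(x,p,u)$ and $(\tilde x,\tilde p,\tilde u)$ correspond to two optimal controls. Put $d=\int_0^{t_f}|u-\tilde u|\,dt$, $h=e^{Mt_f}$ and $\kappa=\min\{\kappa_2,\kappa_3\}$. Gronwall's inequality gives $|x(t)-\tilde x(t)|\le Me^{Mt}d$, and hence
$$\int_0^{t_f}\big(|x-\tilde x|+|u-\tilde u|\big)\,dt\le hd.$$
Subtract the two equations (1) and apply Gronwall's inequality backward from $t_f$. With (2), this yields $|p-\tilde p|\le M\kappa_1t_fh^3d$. Truncation is $1$-Lipschitz, so (3) gives
$$
|u-\tilde u|\le\frac1\kappa\big(|x-\tilde x|\,|p|+|\tilde x|\,|p-\tilde p|\big)\le\frac{2M^2\kappa_1t_fh^3}{\kappa}\,d .
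$$
Integrating over $[0,t_f]$ and using (4), we get $d=0$. ∎

**Remark 2.** This proof uses $p(t_f)=\tilde p(t_f)$, and so it cannot be applied on a subinterval $[0,T]$. The same obstacle is the gap in [9]. There, the costate estimates are integrated over $[0,T]$ and the boundary terms at $T$ are omitted, although the two costates are known to agree only at $t_f$. Compare [7, Remark 5.3].

## 6. Non-uniqueness of the optimal control

We now show that the gap cannot be repaired. The argument runs as follows.

1. We take the SEIR model without demography and choose $I(0)$ so that the outbreak occurs shortly before $t_f$.
2. We show that all sufficiently cheap controls leave $F$ almost at its uncontrolled value or above it, while a control that costs a fixed multiple more makes $F$ almost zero.
3. These estimates survive small changes in the data.
4. They force two minimizers for some value of $\kappa_1$.

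**Theorem 6.1** (Non-uniqueness of solution). *Let $\varphi(S,N,I)=SI$. Fix constants $\beta_0>\gamma_0>0$, $\varepsilon_0>0$ and $\kappa_2,\kappa_3,\tau_{\max},\nu_{\max}>0$. For every sufficiently large $t_f$ there are $a,\zeta>0$ with the following property. Suppose that*

- *the coefficients $(\Lambda,\beta,\mu,\eta,\varepsilon,\gamma)$ satisfy* C1) *and are uniformly within $\zeta$ of $(0,\beta_0,0,0,\varepsilon_0,\gamma_0)$;*
- *$x_0\in[0,\infty)^4$ is within $\zeta$ of $(1,0,a,0)$.*

*Then, for some $\kappa_1>0$, problem* (P) *has two optimal controls with different values of $\int_0^{t_f}I\,dt$.*

In particular, all six coefficients may be positive constants and all four initial values may be positive. Such data satisfy every hypothesis of [9], so [9, Theorem 5.1] is false.

*Proof.* Until Step 4, we take $\Lambda=\mu=\eta=0$ and $(\beta,\varepsilon,\gamma)=(\beta_0,\varepsilon_0,\gamma_0)$.

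Since $\beta>\gamma$, the equation $(r+\varepsilon)(r+\gamma)=\beta\varepsilon$ has a root $r>0$. Put $c=1+r/\varepsilon$ and $\rho=(r+\gamma)/\varepsilon$, so that
$$\beta=c(r+\gamma)=\rho(r+\varepsilon).$$
The function
$$g(z)=1-e^{-\beta z}-\gamma z$$
is strictly concave, with $g(0)=0$, $g'(0)>0$ and $g(z)\to-\infty$ as $z\to\infty$. Let $z_*$ be its positive zero, and define
$$
b=\frac{8(\rho+c)}{\beta},\qquad k_*=\frac{2\kappa_3b^2}{z_*},\qquad q=\frac{1}{4\beta^2(\kappa_2^{-1}+\kappa_3^{-1})},
$$
$$
\delta=\min\left\{\frac{z_*}4,\frac q{2k_*}\right\},\qquad\theta=z_*-\delta .
$$
None of these constants depends on the horizon. For a large real number $n$, set
$$
t_f=n^2,\qquad a=e^{\,n-rn^2},\qquad x_0=(1,0,a,0),\qquad\bar u=(0,\,b/n^3).
$$
Note that $a\to0$ as $n\to\infty$, and that $\bar u\in\mathcal U$ for large $n$. We claim that, for all large $n$,

- **(a)** $F(0)<z_*+\delta$;
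- **(b)** $F(u)>\theta$ for every $u\in\mathcal U$ with $n^4Q(u)\le q$;
- **(c)** $F(\bar u)<z_*/4$.

For any control, let $Z(t)=\int_0^tI\,ds$ and $W=E+cI$. We have $I>0$ and $W(0)=ca$, and the state equations give
$$
S=\exp\left(-\beta Z-\int_0^t\mathbb V\,ds\right), \tag{5}
$$
$$
E+I=a+\int_0^t\beta SI\,ds-\gamma Z-\int_0^t\mathbb TI\,ds, \tag{6}
$$
$$
(\ln W)'=r-\big(\beta(1-S)+c\,\mathbb T\big)\frac IW. \tag{7}
$$

**Step 1: proof of (a).** For $u=0$, equations (5) and (6) give $0\le E+I=a+g(Z)$. Thus $g(F(0))\ge-a$. On $[z_*+\delta,\infty)$ we have $g\le g(z_*+\delta)<0$, so (a) holds once $a$ is small.

**Step 2: proof of (b).** Let $n^4Q(u)\le q$. By the Cauchy–Schwarz inequality,
$$
m:=\int_0^{t_f}(\mathbb T+\mathbb V)\,dt\le\sqrt{t_f\,(\kappa_2^{-1}+\kappa_3^{-1})\,Q(u)}\le\frac1{2\beta n}.
$$
Suppose that $F(u)\le\theta$, and put $\sigma=g(\theta)/(2\theta)>0$. Then $0\le Z\le\theta$, and concavity gives $g(Z)\ge2\sigma Z$.

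By (6) and $S\le1$, we have $I\le a+\beta Z$. Since $Z$ is increasing, this and (5) yield
$$
\int_0^t\mathbb TI\,ds\le m(a+\beta Z),\qquad
\int_0^t\beta SI\,ds\ge e^{-m}\left(1-e^{-\beta Z}\right)\ge1-e^{-\beta Z}-m\beta Z .
$$
Take $n$ so large that $m\le1$ and $2\beta m\le\sigma$. Then (6) implies
$$
W\ge E+I\ge(1-m)a+g(Z)-2\beta mZ\ge\sigma Z .
$$
Also, $1-S\le\beta Z+m$ by (5), and $I\le cI\le W$. Hence (7) gives
$$
(\ln W)'\ge r-\frac{\beta^2}{\sigma}I-\beta m-\mathbb T .
$$
Integrating over $[0,n^2]$, we obtain
$$
\ln\frac{W(t_f)}c\ge\ln a+rn^2-\frac{\beta^2\theta}\sigma-\beta mn^2-m\ge\frac n2-\frac{\beta^2\theta}\sigma-1 .
$$
But $W/c\le N=1+a$. This is a contradiction for all $n$ beyond a threshold that does not depend on $u$.

**Step 3: proof of (c).** Use the control $\bar u$. Since $S\le1$ and $\rho\gamma+\beta=\rho(\rho+1)\varepsilon$,
$$
(\rho I-E)'\ge(\rho+1)\varepsilon E-(\rho\gamma+\beta)I=-(\rho+1)\varepsilon\,(\rho I-E).
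$$
As $\rho I-E$ is initially positive, it stays positive. Therefore $W\le(\rho+c)I$.

For $n\ge b$ we have $bt/n^3\le1$ on $[0,n^2]$, so (5) gives
$$1-S\ge1-e^{-bt/n^3}\ge \frac{bt}{2n^3}.$$
By (7) and the choice of $b$, it follows that $(\ln W)'\le r-4t/n^3$. If $n\ge4/r$, the function $rt-2t^2/n^3$ is increasing on $[0,n^2]$, and so
$$
I\le \frac Wc\le a\,e^{\,rt-2t^2/n^3}\le a\,e^{\,rn^2-2n}=e^{-n}.
$$
Thus $F(\bar u)\le n^2e^{-n}$, which proves (c) for large $n$.

**Step 4: perturbation of the data.** Fix $n$ for which (a)–(c) hold. By Theorem 3.1, $F$ attains its minimum on the closed set $\{n^4Q\le q\}$. Hence all three inequalities hold with a positive margin.

Now change the coefficients and the initial state by at most $\zeta\le1$, keeping them non-negative. By Remark 1, all trajectories stay in one compact set. By Gronwall's inequality, $F(u)$ changes by at most $C\zeta$, with $C$ independent of $u$, while $Q$ does not change. So (a)–(c) remain true for small $\zeta$. From now on we work with any such data.

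**Step 5: choice of $\kappa_1$.** For $k\in[0,k_*]$, let $J_k=kF+n^4Q$. This is $n^4\mathcal J$ with $\kappa_1=k/n^4$. The sets
$$
\mathcal U_+=\{F\ge\theta\},\qquad\mathcal U_-=\{F\le\theta\}
$$
are closed and cover $\mathcal U$. By (b) and (c), $0\in\mathcal U_+$ and $\bar u\in\mathcal U_-$. The minima
$$A_\pm(k)=\min_{\mathcal U_\pm}J_k$$
exist by Theorem 3.1, and they are Lipschitz in $k$ because $F$ is bounded.

By (b), $A_+(0)=0<q<A_-(0)$. On the other hand, $n^4Q(\bar u)=\kappa_3b^2=k_*z_*/2$, so (c) gives
$$
A_-(k_*)\le J_{k_*}(\bar u)<\tfrac34k_*z_*\le k_*\theta\le A_+(k_*).
$$
Hence $A_+(k)=A_-(k)$ for some $k\in(0,k_*)$. For this $k$, let $u_\pm$ minimize $J_k$ on $\mathcal U_\pm$. Both controls then minimize $J_k$ on all of $\mathcal U$.

Finally, no minimizer satisfies $F(u)=\theta$. Indeed, for such a control, (b) and (a) give
$$
J_k(u)>k\theta+q\ge k\theta+2k\delta=k(z_*+\delta)>J_k(0).
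$$
Therefore $F(u_-)<\theta<F(u_+)$, and $u_-$ and $u_+$ are distinct solutions of (P) with $\kappa_1=k/n^4$. ∎

**Remark 3.** Theorem 6.1 is consistent with Theorem 5.1, because the weight $\kappa_1$ in Theorem 6.1 depends on $x_0$. The construction uses a long horizon, a very small initial infection and small values of $\Lambda$, $\mu$ and $\eta$. It does not decide whether the particular examples simulated in [9, Section 6] have a unique solution.
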